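# The role of k in learning Sat-k-DNF formulas and k-ambiguous automata

Claude

*Autonomous unpublished manuscript*

#### Abstract

For fixed $k$, Sat-$k$-DNF formulas, $k$-ambiguous automata and $k$-reversal bounded two-way automata are PAC learnable with membership queries, in a polynomial time whose degree grows with $k$. We ask whether a different algorithm could take $k$ out of the exponent. We show that $k$-ambiguous automata with $n$ states cannot be learned in polynomial time with $n^{k-\varepsilon}$ membership queries, however many random examples are used, unless all branching programs are learnable. This determines the exponent up to a factor of two. We prove the analogous result for two-way automata, where the hypothesis is also necessary. If local pseudorandom generators with polynomial stretch exist, then Sat-$k$-DNF formulas, and even unions of $k$ decision trees, are not learnable for any $k$ tending to infinity. Under two stronger assumptions the exponent for these classes is $\Omega(k^{1/4})$. All the bounds are independent of the representation of the hypothesis.

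## 1 Introduction

Many learning algorithms with membership queries are obtained from multiplicity automata. Bergadano, Catalano and Varricchio [6] used Hadamard powers of these automata to learn $k$-ambiguous automata (at most $k$ accepting paths for each word) and Sat-$k$-DNF formulas (at most $k$ true terms for each assignment). Using crossing sequences, they also learned two-way automata with $k$ reversals. In all three cases $k$ has to be constant.

Beimel et al. [5] showed that Sat-$k$-DNF formulas with unbounded $k$ need multiplicity automata of superpolynomial size. This is a limitation of one method only: it applies also to monotone DNF, which is learnable. In fact, queries can remove a parameter from the exponent. Daniely and Vardi [11] proved, assuming local pseudorandom generators, that $k$-term DNF is hard to learn from examples for every unbounded $k$. With queries, Blum and Rudich [8] learn it in time $2^{O(k)}$ times a fixed polynomial, and Alman et al. [1] reduce the first factor to $2^{\tilde O(\sqrt k)}$.

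The closest negative results are those of Angluin and Kharitonov [2]. Under cryptographic assumptions they proved that unions of DFAs and two-way automata are not learnable with membership queries, and that such queries do not help for DNF. In their constructions the number of automata, of reversals, or of simultaneously true terms grows with the size of the cryptosystem. Caulfield and Seshia [9] give bounds exponential in $k$ for products of $k$ concepts, but for exact identification without random examples. The hardness of decision trees proved by Vardi [18] concerns learning without queries.

In this paper we show that the restriction to constant $k$ in [6] is inherent. With $n$ the size of the target and $m$ the length of the examples, we prove the following.

1. Unless branching programs are learnable with membership queries, no polynomial time learner for $k$-ambiguous automata makes only $n^{k-\varepsilon}m^{O(1)}$ membership queries. The known upper bound is $O(n^{2k}\log m)$.
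2. The same two bounds hold for two-way automata with $k$ reversals, with $2\lfloor k/2\rfloor+1$ in place of $k$.
3. If local pseudorandom generators with polynomial stretch exist, Sat-$k$-DNF is not learnable with membership queries for any $k=k(n)\to\infty$.
4. Under quantitative conjectures on random local generators and on juntas, learning unions of $k$ decision trees takes time $(n+m)^{\Omega(k^{1/4})}$.

All four results are conditional. We do not close the gap between $k$ and $2k$ for automata, nor the gap between $k^{1/4}$ and $k$ for formulas.

## 2 Preliminaries

The alphabet is $\{0,1\}$, logarithms are binary and $[N]=\{1,\dots,N\}$. The *size* of a concept is its number of states, terms, leaves or nodes, for automata, DNF formulas, decision trees and branching programs respectively. The size of a union is the sum of the sizes of its members. A union of $k$ DFAs is a $k$-ambiguous automaton. A union of $k$ decision trees is a Sat-$k$-DNF, with one term for each accepting leaf.

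A *learner* receives $m$ and an upper bound $n$ on the size of the target. It can draw labelled examples from an arbitrary distribution on $\{0,1\}^m$ and ask membership queries, which for automata may have any length. With probability at least $9/10$ it outputs a Boolean circuit with error at most $1/10$. When we simulate a learner, we stop it with a default output if it exceeds its time or query bound.

A class is *learnable* if it has a learner running in time polynomial in $n$ and $m$. By boosting [17] this is PAC learnability with membership queries, and success probability $4/5$ is enough. Since equivalence queries can be simulated by examples, our bounds apply also to exact learning with efficiently evaluable hypotheses.

If $k=k(n)$, the learner is promised that the parameter of the target is at most $k(n)$. When $k(n)\to\infty$, such a learner works for every fixed $k$, after replacing $n$ by $\max(n,n_0)$ for a suitable constant $n_0$. The degree of its running time is then independent of $k$.

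Let us recall the upper bound. A multiplicity automaton of dimension $r$ is exactly learnable in polynomial time with $O(r)$ equivalence queries and $O(r^2\log m)$ membership queries, where $m\ge2$ bounds the length of the counterexamples [5]. Let $S(w)$ count the accepting paths of a $k$-ambiguous automaton with $n$ states. Over $\mathbb Z_p$, with $p>k$ prime, the characteristic function of its language is
$$1-\prod_{i=1}^k\bigl(1-S(w)/i\bigr).$$
Dimensions multiply under the Hadamard product [6, Lemma 1], so this function has dimension at most $(n+1)^k+1$. Hence $O(n^{2k}\log m)$ membership queries suffice. A Sat-$k$-DNF gives a $k$-ambiguous automaton with $n(m+1)$ states, and is learnable in time $(n+m)^{O(k)}$.

A *branching program* is an acyclic graph with a source, an accepting sink and a rejecting sink. Every node other than the sinks tests a variable and has outgoing edges labelled 0 and 1. Branching programs simulate Boolean formulas, so by [2] they are not learnable if, for instance, factoring Blum integers is hard.

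A family of maps is a *pseudorandom generator* if no polynomial size circuit family distinguishes its output on a uniform seed from a uniform string with non-negligible advantage. Circuits may use random bits.

## 3 PAC reducibility

The reductions of [6] have a surjective instance map, so that every query can be translated back. Angluin and Kharitonov [2] also allow queries outside the image, provided their answer is known in advance. We only require it to be known with high probability.

**Definition 1** Let $C$ and $C'$ be concept classes. A *reduction with error $\eta$*, from size $B$ and length $\ell$ to size $n$ and length $m$, consists of an injective map $G:\{0,1\}^\ell\to\{0,1\}^m$ and, for each $f\in C$ of size at most $B$, a random concept $f'\in C'$ of size at most $n$, such that:

1. $f'(G(x))=f(x)$ for all $x$, and $f'$ rejects all words of length different from $m$;
2. $\Pr[f'(w)=0]\le\eta$ for each $w\in\{0,1\}^m$ outside the image of $G$.

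A family of reductions is *efficient* if $n$ and $m$ are polynomial in $B$ and $\ell$, and if $n$, $m$, $G$, $G^{-1}$ and membership in the image are computable in polynomial time.

**Lemma 1** *Suppose that $C'$ has a polynomial time learner making at most $q(n,m)$ membership queries. If there is an efficient family of reductions from $C$ to $C'$ with $\eta\, q(n,m)\le1/10$, then $C$ is learnable.*

*Proof.* Run the learner for $C'$ on the examples $(G(x),f(x))$. Answer a query $G(x)$ by asking for $f(x)$. Answer the other queries of length $m$ by 1, and all remaining queries by 0. Output the hypothesis composed with $G$.

For the analysis, draw $f'$ independently of this run. The queries of the run do not depend on $f'$. So, with probability at least $1-\eta q\ge9/10$, all the answers agree with $f'$. In this case the run coincides with the run on target $f'$ with the same coins and examples. The latter succeeds with probability at least $9/10$ for every $f'$. Thus our run succeeds with probability at least $4/5$. ∎

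For formulas we need a second tool. Let $N$ be a power of two, and identify $[N]$ with $\{0,1\}^{\log N}$.

**Definition 2** A *table of order $t$* is a list of pairs $(w_a,\lambda_a)$, $a\in[N]^t$, where $\lambda_a$ is a bit, the words $w_a$ have a common length $m\le N^2$, and $w_a$ begins with $a$. The table *describes* the function that equals $\lambda_a$ on $w_a$ and equals 1 on every other word of length $m$. A random table is *blank* if its labels are uniform, mutually independent, and independent of its words.

**Lemma 2** *Fix $t\ge1$. Suppose that a learner for $C$, with $n=N^4$ and length $m$, takes time at most $\tau$ and uses $o(N^t)$ examples and queries. For large $N$ there is a circuit of size $(\tau+N^t)^\kappa$, where $\kappa$ is an absolute constant, which accepts*

1. *every table describing a concept of $C$ of size at most $N^4$ with probability at least $0.81$;*
2. *a blank random table with probability at most $1/2+o(1)$.*

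*Proof.* The circuit simulates the learner. An example is $(w_a,\lambda_a)$ for a uniform $a$. A query $w$ with prefix $a$ is answered by $\lambda_a$ if $w=w_a$, and by 1 otherwise. At the end the circuit draws a new uniform $a$, and accepts if the hypothesis has value $\lambda_a$ on $w_a$.

In the first case the simulation is faithful, and the probability of acceptance is at least $(9/10)^2$. In the second case each example or query reveals at most one label. With probability $1-o(1)$ the last label has not been revealed, and then it is uniform given the hypothesis and the words. ∎

## 4 k-ambiguous automata

Pitt and Warmuth [16] let an automaton simulate a space bounded computation by giving it many copies of the input. Angluin and Kharitonov [2] add further automata that check that the copies are equal. However, $k$ automata with $n$ states can compare only about $k\log n$ bits exactly. A target on so few bits is learned from about $n^k$ examples with no queries at all.

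We therefore keep the input long and compare the copies by secret random parities, as in the randomized protocol for equality [15]. Each automaton alone is easy to deceive. But the learner sees only their union, and has to deceive all of them with the same query.

Let $f$ be computed by a branching program with $\ell$ variables and at most $B$ nodes, $B\ge2$. Put $m=B\ell$, and let $G(x)=x^B$ be the concatenation of $B$ copies of $x$.

We define a function $f^*$ on all of $\{0,1\}^m$. Place a token on the source of the program, and read $w$ from left to right as $B$ blocks of length $\ell$. When the $i$-th letter of a block is read and the token is on a node testing $x_i$, move the token along the edge labelled by that letter. Set $f^*(w)=1$ if and only if the token ends on the accepting sink. On $x^B$ the token follows the computation path of $x$, and moves at least once in each block until it reaches a sink. Hence $f^*(G(x))=f(x)$.

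The image $R$ of $G$ is a linear subspace of $\mathbb Z_2^m$. For an integer $r$ to be chosen, let $H_1,\dots,H_k$ be $r\times m$ matrices whose $kr$ rows are independent uniform elements of $R^\perp$. Define
$$f'(w)=1\iff |w|=m\ \text{ and }\ \bigl(f^*(w)=1\ \text{ or }\ H_jw\ne0\text{ for some }j\bigr).\tag{1}$$

If $w\in R$, all the vectors $H_jw$ vanish, so $f'(G(x))=f(x)$. If $w\in\mathbb Z_2^m\setminus R$, the map $u\mapsto u\cdot w$ is a nonzero linear form on $R^\perp$, since $R^{\perp\perp}=R$. The $kr$ parities are then independent and uniform, and
$$\Pr[f'(w)=0]\le 2^{-kr}.$$

The concept $f'$ is a union of $k$ DFAs. The $j$-th one stores the number of letters read, the partial sum of $H_jw$ and the position of the token. It accepts after exactly $m$ letters if $H_jw\ne0$ or $f^*(w)=1$, and any further letter takes it to a dead state. It has at most $(m+1)2^rB+1$ states. Thus we have a reduction with
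$$n=K2^r,\qquad K=3kmB,\qquad \eta=2^{-kr}.$$

Suppose that a polynomial time learner for unions of $k$ DFAs makes at most $q=c\,n^{k-\varepsilon}m^c$ membership queries, for constants $c\ge1$ and $\varepsilon>0$. Then
$$\eta q\le cK^km^c\,2^{-\varepsilon r}.$$
For $r=\lceil\varepsilon^{-1}\log(10cK^km^c)\rceil$ this is at most $1/10$. Since $k$, $c$ and $\varepsilon$ are constants, $n$ is polynomial in $B$ and $\ell$, and Lemma 1 shows that branching programs are learnable.

In the other direction, a union of any number of DFAs of total size $n$ is computed on $\{0,1\}^m$ by a branching program of size $O(nm)$, which runs them one after the other. We have proved the following.

**Theorem 1** *Let $k\ge1$ and $\varepsilon>0$. If $k$-ambiguous automata, or just unions of $k$ DFAs, have a polynomial time learner making $n^{k-\varepsilon}m^{O(1)}$ membership queries, then branching programs are learnable. For every $k(n)\to\infty$, unions of $k(n)$ DFAs are learnable if and only if branching programs are.*

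## 5 Two way finite automata

As in [6], a two-way deterministic automaton (2DFA) starts on the first letter and accepts by leaving the right end of the tape in a final state. Suppose that it makes at most $k$ reversals, and put
$$h=2\lfloor k/2\rfloor+1.$$
The crossing sequences of an accepting computation have odd length at most $k+1$, hence at most $h$. The construction of [6] gives an unambiguous automaton with $O(n^h)$ states, so $O(n^{2h}\log m)$ membership queries suffice.

For the lower bound, take the concept (1) with $h$ matrices. We recognize it with $h$ sweeps over the first $m$ squares, in alternating directions. Sweep $j$ computes $H_jw$, which can be done in either direction. The letter on a turning square completes one sum and starts the next. The first sweep also moves the token.

A state records the number of the sweep, the head position, the current partial sum, the token, and one bit telling whether an earlier sum was nonzero. Since the position is stored, no end markers are needed.

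As $h$ is odd, the last sweep goes to the right. On leaving square $m$ in this sweep, the automaton enters its only final state if $f^*=1$ or some sum was nonzero. Otherwise it enters a dead state that always moves right. Reading a letter in the final state also leads to the dead state, so longer words are rejected. On shorter words the head leaves the tape during the first sweep, in a non-final state.

This automaton makes at most $h-1\le k$ reversals on every input, and has at most $2hmB2^r+2\le3hmB2^r$ states. The computation of Section 4 now applies with $h$ in place of $k$.

Conversely, an accepting computation of any 2DFA with $n$ states on $m$ letters has at most $nm$ steps. So the automaton is simulated on $\{0,1\}^m$ by a branching program of polynomial size, whose nodes are the triples (state, position, time). This gives:

**Theorem 2** *Let $k\ge0$, $h=2\lfloor k/2\rfloor+1$ and $\varepsilon>0$. If $k$-reversal bounded 2DFAs have a polynomial time learner making $n^{h-\varepsilon}m^{O(1)}$ membership queries, then branching programs are learnable. For every $k(n)\to\infty$, the following classes are either all learnable or all not learnable: $k(n)$-reversal bounded 2DFAs, arbitrary 2DFAs, and branching programs.*

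## 6 Sat-k-DNF

A small DNF cannot compute long parities, so a different construction is needed. We use a common cryptographic assumption (see for example [14]).

**Assumption 1** For some $\gamma>0$ there is a pseudorandom generator from $N$ bits to at least $N^{1+\gamma}$ bits in which every output bit depends on a bounded number of input bits.

Composing the generator with itself a constant number of times, we obtain $N^3$ output bits, each depending on at most $d$ input bits, for a constant $d\ge2$. For large $N$, at least $N^2$ of them use the same predicate $P:\{0,1\}^d\to\{0,1\}$. Arrange these in $N$ blocks $g_v:\{0,1\}^N\to\{0,1\}^N$, $v\in[N]$, and write
$$g_v(z)_i=P\bigl(z_{\Gamma_1(v,i)},\dots,z_{\Gamma_d(v,i)}\bigr).$$

Fix $t\ge1$ and draw a uniform seed $z$. For $a=(a_0,\dots,a_t)\in[N]^{t+1}$ let
$$\lambda_a=\bigl(g_{a_1}\circ\dots\circ g_{a_t}(z)\bigr)_{a_0}.$$
This is the tree construction of Goldreich, Goldwasser and Micali [12], with constant depth. The list of all labels results from $1+N+\dots+N^{t-1}$ applications of the generator. Replace their outputs by uniform strings one at a time, starting at the root. At each step the seed concerned is uniform and is used nowhere else. Hence the list of labels is pseudorandom.

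The word $w_a$ lists the addresses used in computing $\lambda_a$, but none of the values stored at them. For sequences $u$ over $[d]$ of length at most $t$, define
$$i_\epsilon=a_0,\qquad i_{ub}=\Gamma_b(a_{|u|+1},i_u)\quad(b\in[d]).$$
Put $D=d^t$, and let $P_t:\{0,1\}^D\to\{0,1\}$ be the complete formula of depth $t$ with gate $P$. Then $\lambda_a=P_t\bigl((z_{i_u})_{|u|=t}\bigr)$. The fields of $w_a$ are:

- the index $a$;
- the addresses $i_u$ in binary, for $1\le|u|\le t$;
- for each $u$ with $|u|=t$, a string $e_u\in\{0,1\}^N$ whose only 1 is in position $i_u$.

The words have length $O(N)$ and do not depend on $z$. So polynomial size circuits cannot distinguish this table of order $t+1$ from a blank one.

**Lemma 3** *For large $N$ and every $z$, the table describes a union of at most $2^{D+1}$ decision trees of total size at most $N^4$.*

*Proof.* For $|u|<t$, a tree $T_u$ reads the fields $a_{|u|+1}$ and $i_u$. These determine the correct contents of the fields $i_{u1},\dots,i_{ud}$. The tree compares them with the input bit by bit, outputs 1 at the first difference, and outputs 0 if there is none. For $|u|=t$, a tree $T_u$ reads $i_u$ and checks $e_u$ in the same way. There are at most $2D$ such trees, each with $O(N^2\log N)$ leaves. By induction on $|u|$, they all output 0 on a word with prefix $a$ if and only if the word is $w_a$.

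For the labels we use the encoding of Daniely and Vardi [11]. For each $\beta\in P_t^{-1}(1)$ take the term
$$M_\beta=\bigwedge_{|u|=t}\ \bigwedge_{j:\ z_j\ne\beta_u}\overline{e_{u,j}}.$$
It is true on $w_a$ exactly when $z_{i_u}=\beta_u$ for all $u$ of length $t$. Thus the disjunction of these terms equals $\lambda_a$ on $w_a$. On the other words their values do not matter, because some $T_u$ outputs 1.

Each term is a decision tree with at most $DN+1$ leaves. In all we have at most $2D+2^D\le2^{D+1}$ trees, and $O(N^2\log N)$ leaves. ∎

Given a large $k$, take $t=\lfloor\log_d\log(k/2)\rfloor$, so that $2^{D+1}\le k$. Suppose that a polynomial time learner for unions of $k$ trees uses $O((n+m)^{t/4})$ examples and queries. For $n=N^4$ this number is $O(N^t)=o(N^{t+1})$. By Lemmas 2 and 3, a polynomial size circuit distinguishes our table from a blank one with advantage $0.31-o(1)$, a contradiction. Therefore:

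**Theorem 3** *Under Assumption 1 there is $\delta>0$ such that, for every sufficiently large $k$, no polynomial time learner for Sat-$k$-DNF uses only $O((n+m)^{\delta\log\log k})$ examples and queries. In particular, Sat-$k(n)$-DNF is not learnable for any $k(n)\to\infty$. Both statements hold already for unions of $k$ decision trees.*

## 7 Decision trees

The exponent in Theorem 3 grows slowly for two reasons: a word contains $d^t$ addresses, and the label costs up to $2^{d^t}$ terms. We now reduce the number of trees to $O(t^4)$, using two quantitative assumptions. For $z\in\{0,1\}^{[d]\times[N]}$ and $y\in[N]^d$, write $z[y]=(z_{1,y_1},\dots,z_{d,y_d})$.

**Assumption 2** For every $t$ there is a predicate $P$ of arity $d=O(t)$ with the following property. A fraction $1-o(1)$ of the lists $Y$ of $N^t$ elements of $[N]^d$ can be declared *good* so that, for any choice of one good list for each $N$, the map $z\mapsto(P(z[y]))_{y\in Y}$ is a pseudorandom generator.

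This follows from the conjecture of Applebaum and Lovett [3] on the XOR-MAJ predicate over random hypergraphs (see also [11]). Indeed, take a random hypergraph with $dN$ vertices and $(dN)^{t+1}$ edges, and keep the first $N^t$ edges whose $i$-th vertex lies in the $i$-th group of $N$ vertices for every $i$. These edges exist with probability $1-o(1)$, and they are independent and uniform. We do not need security on every expander, which was assumed for pseudorandom functions in [4] and fails for XOR-MAJ by a result of Hair and Sahai [13].

For $E\in\{0,1\}^N$ and $\sigma\in[N]^J$, write $E[\sigma]=(E_{\sigma_1},\dots,E_{\sigma_J})$.

**Assumption 3** For every $s$ there is a predicate $Q$ of arity $J=O(s)$ with the following property. Let $\sigma\in[N]^J$ be uniform and secret. Circuits of size $N^s$ have advantage $o(1)$ in distinguishing $N^3$ pairs $(E,Q(E[\sigma]))$, with independent uniform strings $E$, from uniform pairs.

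This is a decision form of the conjecture that learning $J$-juntas from examples takes time $N^{\Omega(J)}$. The usual candidate predicate is due to Blum, Furst, Kearns and Lipton [7].

We use the output of one generator as the hypergraph of the next, as in the tree construction of Damgård and Nielsen [10]. The decision trees must then verify addresses that depend on secret seeds. Assumption 3 lets us write each seed bit into the word in a form that a tree can decode with $J$ tests, and the learner cannot.

Fix $t$, and take $P$ from Assumption 2. Take $Q$ from Assumption 3 with $s=\kappa't$, where $\kappa'$ is an absolute constant chosen below. Put $L=d\log N$ and identify $[N]^d$ with $\{0,1\}^L$. Draw $\sigma$ uniformly. For every
$$\pi=(j,v,b,i,p)\in[t]\times[N]\times[L]\times[d]\times[N]$$
draw a uniform $E_\pi\in\{0,1\}^N$ and set $z_\pi=Q(E_\pi[\sigma])$. For large $N$ there are fewer than $N^3$ indices $\pi$. For fixed $(j,v,b)$, the bits $z_\pi$ form a seed $z_{j,v,b}\in\{0,1\}^{[d]\times[N]}$.

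Draw $y^0\in[N]^d$ uniformly. For $a=(a_1,\dots,a_t)\in[N]^t$ define $y^1,\dots,y^t$ by
$$\text{bit $b$ of }y^j\;=\;P\bigl(z_{j,a_j,b}[y^{j-1}]\bigr).\tag{2}$$
Note that $y^j$ depends on $a$ only through $a_1,\dots,a_j$. The label $\lambda_a$ is the first bit of $y^t$. The word $w_a$ consists of $a$, of $y^0,\dots,y^{t-1}$, and of the fields
$$W_{j,b,i}=E_{j,\,a_j,\,b,\,i,\,y^{j-1}_i}\qquad(j\in[t],\ b\in[L],\ i\in[d]),\tag{3}$$
where $y_i^{j-1}\in[N]$ is the $i$-th coordinate of $y^{j-1}$. Its length is $O(N\log N)$.

**Lemma 4** *For large $N$, this table always describes a union of $O(t^4)$ decision trees of total size at most $N^4$.*

*Proof.* For an arbitrary word, let
$$\varphi_{j,b}=P\bigl(Q(W_{j,b,1}[\sigma]),\dots,Q(W_{j,b,d}[\sigma])\bigr).$$
This function depends on at most $dJ$ variables. If the fields of level $j$ satisfy (3), it equals the right side of (2). We use the following trees, of which those in the first three groups output 1 exactly when a check fails.

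1. One tree compares the field $y^0$ with its correct value.
2. For each $(j,i)$, one tree reads the fields $a_j$ and $y_i^{j-1}$, and checks (3) bit by bit for all $b$. It has at most $N^2(LN+1)$ leaves.
3. The $(t-1)L$ equations "bit $b$ of the field $y^j$ equals $\varphi_{j,b}$", for $1\le j<t$, involve at most $dJ+1$ variables each. Divide them into groups of at most $\lfloor\log N/(dJ+1)\rfloor$ equations. For large $N$, $2td(dJ+1)$ groups suffice. Each group is checked by one tree of depth at most $\log N$.
4. One tree of depth at most $dJ$ computes $\varphi_{t,1}$.

By induction on $j$, a word with prefix $a$ passes all the checks if and only if it is $w_a$. On $w_a$ the last tree outputs $\lambda_a$. The number of trees is at most $2+td+2td(dJ+1)=O(t^4)$, and the number of leaves is $O(N^3\log N)$. ∎

**Lemma 5** *For a suitable absolute constant $\kappa'$, circuits of size $(2N^t)^\kappa$ have advantage $o(1)$ in distinguishing this table from a certain blank table.*

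*Proof.* For $0\le j\le t$ define experiment $j$ as follows. The bits $z_\pi$ are uniform and independent of the strings $E_\pi$. The values $y^{j'}$ with $j'\le j$ are independent and uniform, one for each prefix $(a_1,\dots,a_{j'})$. The later values are given by (2). Words and labels are formed as before.

The real table and the table of experiment 0 are the same function of $y^0$ and of the pairs $(E_\pi,z_\pi)$, and this function does not involve $\sigma$ or $Q$. Its composition with the given circuit has size at most $N^{\kappa't}$ for large $N$, with $\kappa'$ absolute. By Assumption 3 the two probabilities of acceptance differ by $o(1)$.

Now compare experiments $j-1$ and $j$. In both, the $N^{j-1}$ values $y^{j-1}$ form a uniform list $Y$. With probability $1-o(1)$ it is an initial segment of a good list. Fix, for each $N$, the list $Y$ of this kind for which the advantage is largest. In experiment $j-1$ the $NL$ seeds $z_{j,v,b}$ are independent and uniform, and they affect the table only through the strings
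$$\bigl(P(z_{j,v,b}[y])\bigr)_{y\in Y}.$$
The table can be sampled from these strings by a polynomial size circuit. Replacing them by uniform strings one at a time gives experiment $j$, and by Assumption 2 the total change in the probability of acceptance is negligible. So the two experiments differ by $o(1)$.

Finally, in experiment $t$ the values $y^t$ are independent and uniform, and they are not used in the words. Its table is blank. ∎

Given a large $k$, choose $t=\Omega(k^{1/4})$ so that Lemma 4 uses at most $k$ trees. Suppose that a learner for unions of $k$ trees runs in time $O((n+m)^{t/5})$. For $n=N^4$ its time, and hence its number of examples and queries, is $o(N^t)$. By Lemmas 2 and 4, a circuit of size $(2N^t)^\kappa$ distinguishes the table from every blank table with advantage $0.31-o(1)$. This contradicts Lemma 5, and we obtain our last result.

**Theorem 4** *Under Assumptions 2 and 3 there is $\delta>0$ such that, for every sufficiently large $k$, neither unions of $k$ decision trees nor Sat-$k$-DNF formulas can be PAC learned with membership queries in time $O\bigl((n+m)^{\delta k^{1/4}}\bigr)$.*
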